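\documentclass{article}
\usepackage[a4paper, left=2cm, right=2cm, top=2.5cm, bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}_0}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{Mean-square optimal transmission proportions for i.i.d.\ push-sum algorithms with arbitrary correlation structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A push-sum algorithm has one obvious free parameter, the proportion $q$ that a sender passes on. We determine how the asymptotic mean-square contraction factor $\xi(q)$, which underlies the computable bounds on the almost sure rate, can depend on $q$. The communication steps are i.i.d., while the network and the correlations between simultaneous messages are arbitrary. Up to scaling and uniform limits, the possible speed curves $1-\xi(q)$ are exactly the lower envelopes of functions $aq+bq\log(1/q)$ with $a,b\ge0$. In particular $\xi$ is always convex, extending a theorem of Gerencs\'er and Kornyik for symmetric transitive networks with homogeneous correlations.

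As a consequence, the optimal proportion of a convergent protocol is at least $1/e$, and the fixed choice $q=e^{-1/e}\approx0.692$ always attains at least the fraction $e^{-1/e}$ of the optimal speed. Both bounds are sharp, and every other fixed choice has a worse guarantee. In the homogeneous model the sharp constants are $1/2$ and $3/4$.

When the steps are timed by a Poisson process, no deterministic time-varying proportion has a better worst-case mean-square rate than the best constant one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Push-sum \cite{kempe}, also studied as weighted gossip \cite{benezit}, computes the average of values stored at the nodes of a network using one-way messages only. Each node holds a value and a weight. A sender hands the same proportion $q$ of both to its recipients, and every node estimates the average by the ratio of its two numbers.

The customary proportion is $q=1/2$. Gerencs\'er and Kornyik \cite{gk25} proposed to tune it by minimizing a mean-square bound on the convergence rate. For a highly symmetric class of protocols they showed that this is a convex problem, whose data are the spectrum of the network and a few correlation parameters. The nodes, however, rarely know these data. This leads to the question of the present paper: \emph{which curves can occur when the mean-square rate is plotted against $q$, and how should $q$ be chosen if nothing is known about the network?}

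{\bf Related work.} The exact almost sure (a.s.) rate of push-sum is a gap between Lyapunov exponents \cite{gg}, which is hard to evaluate. The accessible substitute is the asymptotic mean-square factor $\xi$. It was analyzed in \cite{iutzeler} and shown to bound the a.s.\ rate in \cite{g22}. For symmetric transitive networks it reduces to a root of an explicit polynomial \cite{gk24,gk25}. The recent paper \cite{gk26} extends the bound to Markovian messaging, speeds up its computation and improves it by derandomization. The result closest to ours is the convexity theorem \cite[Theorem~2]{gk25}. Its proof works with the explicit polynomial, and therefore needs symmetry, transitivity and homogeneous correlations.

For linear consensus, convex design problems are familiar when the criterion is the worst contraction in a single step \cite{boyd,jakovetic}. That criterion is a maximum of convex functions by definition. In contrast, $\xi$ is the spectral radius of an operator that is in general not self-adjoint. For randomized two-way gossip the best proportion is $1/2$, while for deterministic gossip it need not be \cite{mangoubi}.

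We borrow two ideas. The first is Kingman's observation that log-convexity passes to Perron roots \cite{kingman}, extended to positive operators and semigroups by Kato \cite{kato}. The second is the comparison of periodic and constant coefficients through geometric means, due to Clairambault, Gaubert and Perthame \cite{cgp}.

{\bf Contributions.} For i.i.d.\ protocols we characterize the speed curves $s(q)=1-\xi(q)$ up to scaling and uniform limits. The essential constraint is that $s(q)/q$ is a non-negative concave function of $\log q$. Necessity follows from Kingman's principle once a factor $q$ is removed, and it extends the convexity theorem of \cite{gk25} to all i.i.d.\ protocols. Sufficiency is the harder direction. It rests on a shift register protocol whose speed is asymptotically proportional to $q\log(1/q)$.

From the characterization we obtain the sharp lower bound $1/e$ on the optimal proportion, and the exact worst-case loss of every fixed proportion. We solve the same two problems within the model of \cite{gk25}. We also show that deterministic schedules bring no gain under Poisson timing, and that on directed networks the optimum can lie below $1/2$ even with a single message per step. As in \cite{gk25}, optimality always refers to $\xi$. No claim is made about the proportion that optimizes the exact a.s.\ rate.

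{\bf Layout.} Section~\ref{sec:model} introduces the model and the examples. Section~\ref{sec:curves} contains the characterization, and Section~\ref{sec:opt} applies it to the choice of $q$. Section~\ref{sec:cases} treats asynchronous gossip on specific networks. The longer technical arguments are in the appendices.

\section{Model description}
\label{sec:model}

A \emph{protocol} on $N\ge2$ nodes is the law of a random column-stochastic $N\times N$ matrix $K$. Column $i$ tells where node $i$ sends, and it equals $e_i$ if the node is silent. The columns may be dependent in any way. Given i.i.d.\ copies $K(t)$ and a proportion $q\in[0,1]$, put
\[
A(t)=(1-q)I+qK(t),\qquad x(t)=A(t)x(t-1),\qquad w(t)=A(t)w(t-1),
\]
with $x(0)\in\mR^N$ and $w(0)=\one$. Let $\bar x$ be the average of $x(0)$, let $J=\one\one^\top/N$ and $H(t)=A(t)\cdots A(1)$. Then $x(t)-\bar xw(t)=H(t)(I-J)x(0)$. We define the \emph{mean-square factor} and the \emph{speed} by
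\[
\xi(q)=\lim_{t\to\infty}\big(\mE\|H(t)(I-J)\|_F^2\big)^{1/t},\qquad s(q)=1-\xi(q),\qquad s^*=\max_{0\le q\le1}s(q).
\]
We call the protocol \emph{convergent} if $s^*>0$.

The relevance of $\xi$ comes from \cite[Theorem~1]{g22}, where $\log\xi$ is denoted by $\eta_2$. If $0<q<1$, the matrix $\mE K$ is irreducible, and the logarithm of the smallest positive entry of $K$ is integrable, then
\[
\limsup_{t\to\infty}\frac1t\log\max_i\Big|\frac{x_i(t)}{w_i(t)}-\bar x\Big|\le\frac12\log\xi(q)<0\qquad\text{a.s.}
\]
If the steps take place at the points of a unit rate Poisson process, then $s(q)$ is exactly the mean-square decay exponent, see Lemma~\ref{lem:basic}. In discrete time that exponent is $-\log\xi$, which lies between $s$ and $s/(1-s)$.

The following is the model of \cite{gk25}, where our $q$ is denoted by $\tilde q$. It is assumed only where we say so.

\begin{assumption}[Homogeneous model]
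\label{ass:hom}
There is a symmetric irreducible stochastic matrix $P$ with zero diagonal, invariant under a transitive group of permutations, and there are constants $u>0$ and $\alpha,\beta,r\ge0$ such that the off-diagonal entries of $K$ satisfy
\[
\mE[K_{ji}]=up_{ji},\qquad
\mE[K_{ji}K_{lk}]=\begin{cases}
u\alpha\,p_{ji}p_{lk}& i\ne k,\\
u\beta\,p_{ji}p_{li}& i=k,\ j\ne l,\\
ur^2p_{ji}& i=k,\ j=l.
\end{cases}
\]
Moreover, either $\beta=0$ or all positive entries of $P$ have a common value $c$.
\end{assumption}

In both examples below $K$ is a $0$--$1$ matrix, so $q$ is literally the fraction carried by each message.

\begin{example}[Asynchronous gossip]
\label{ex:gossip}
In each step a single directed edge $i\to j$ is drawn from a fixed distribution, and $K=I-(e_i-e_j)e_i^\top$. If the edge has probability $p_{ji}/N$, with $P$ as above, then Assumption~\ref{ass:hom} holds with $u=1/N$, $\alpha=\beta=0$ and $r=1$.
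\end{example}

\begin{example}[Shift register]
\label{ex:register}
Let $1\le\ell\le n$ and $M\ge3n$. The nodes are the words $\omega=(\omega_1,\dots,\omega_n)$ of $n$ distinct letters from $[M]=\{1,\dots,M\}$. The first $\ell$ letters form the \emph{window} of the word. In each step two letters $\mathsf a,\mathsf b$ are drawn independently and uniformly, the same two for the whole network. Every node $\omega$ that has $\mathsf a$ in its window and does not contain $\mathsf b$ sends to $(\omega_2,\dots,\omega_n,\mathsf b)$. The other nodes are silent. Each node thus sends with probability
\[
\kappa=\ell(M-n)/M^2.
\]
\end{example}

We call a protocol \emph{simple} if $K$ takes finitely many values, each node has at most one recipient per step, $\mE K$ is irreducible, and the law of $K$ is invariant under a transitive group of permutations of the nodes. The shift register, whose network is a subgraph of the de Bruijn graph, is simple. Indeed, relabeling the letters acts transitively. Also, any word leads in $n$ steps to any word disjoint from it, which gives irreducibility as $M\ge3n$.

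\section{The possible speed curves}
\label{sec:curves}

For $a,b\ge0$ let
\[
\varphi_{a,b}(q)=aq+bq\log(1/q),\qquad\varphi_{a,b}(0)=0.
\]
Let $\cS$ be the set of pointwise infima of non-empty families of such functions on $[0,1]$. Our first main result is the following.

\begin{theorem}
\label{thm:curves}
\begin{enumerate}[(i)]
\item The speed $s$ of every protocol belongs to $\cS$. In particular, $\xi$ is convex on $[0,1]$.
\item For every $f\in\cS$ and $\varepsilon>0$ there are a simple protocol and a constant $C>0$ such that $|Cs(q)-f(q)|<\varepsilon$ for all $q\in[0,1]$.
\end{enumerate}
\end{theorem}

We start with an intrinsic description of $\cS$.

\begin{lemma}
\label{lem:S}
A function $f$ belongs to $\cS$ if and only if it is continuous and non-negative, $f(0)=0$, and $F(y)=e^yf(e^{-y})$ is concave on $[0,\infty)$. In this case $F$ is non-decreasing.
\end{lemma}

\begin{proof}
The substitution turns $\varphi_{a,b}$ into $a+by$. An infimum of such lines is non-negative, non-decreasing, concave and upper semicontinuous, hence continuous on $[0,\infty)$. Continuity of $f$ at $0$ follows from $0\le f\le\varphi_{a,b}$. Conversely, a continuous concave $F\ge0$ on $[0,\infty)$ is the infimum of its affine majorants, and these have non-negative coefficients.
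\end{proof}

Let $\cX$ be the space of symmetric matrices $X$ with $X\one=0$. A linear map $T$ on $\cX$ is called \emph{positive} if it preserves positive semidefiniteness (PSD). We write $\tau(T)=\Tr T(I-J)$. With $L=I-K$ and $\bar L=\mE L$, the second moment map $\Phi_q(X)=\mE[AXA^\top]$ splits as
\begin{equation}
\label{eq:split}
\Phi_q=\Id+q\,\cG_q,\qquad\cG_q=\cM+q\,\cN,\qquad\cM X=-\bar LX-X\bar L^\top,\qquad\cN X=\mE[LXL^\top].
\end{equation}
These maps preserve $\cX$ because $\one^\top L=0$. Both $\cN$ and $e^{t\cM}:X\mapsto e^{-t\bar L}Xe^{-t\bar L^\top}$ are positive. Hence so is every term of the Dyson series
\begin{equation}
\label{eq:dyson}
e^{t\cG_q}=\sum_{k\ge0}q^k\int_{0<t_1<\dots<t_k<t}e^{(t-t_k)\cM}\,\cN\cdots\cN\,e^{(t_2-t_1)\cM}\,\cN\,e^{t_1\cM}\,dt_1\cdots dt_k .
\end{equation}
This suggests working with the normalized speed
\[
g(q)=s(q)/q,\qquad0<q\le1.
\]
Let $\tilde H(t)$ denote the product of the updates up to time $t$ when the steps are timed by an independent unit rate Poisson process. The next two lemmas are proved in Appendix~\ref{app:basic}.

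\begin{lemma}
\label{lem:basic}
We have $\xi(q)=\rho(\Phi_q)\le1$, where $\rho$ is the spectral radius on $\cX$. For $q>0$ the following hold.
\begin{enumerate}[(a)]
\item The number $-g(q)$ is an eigenvalue of $\cG_q$ of maximal real part, with a PSD eigenmatrix.
\item $-g(q)=\lim_{t\to\infty}t^{-1}\log\tau(e^{t\cG_q})$.
\item If $x_1,\dots,x_k$ span $\one^\perp$, then $\lim_{t\to\infty}t^{-1}\log\sum_i\mE\|\tilde H(t)x_i\|_2^2=-s(q)$.
\end{enumerate}
\end{lemma}

\begin{lemma}
\label{lem:product}
Let $K_1,K_2$ be protocols with speeds $s_1,s_2$, and let $0<p<1$. The protocol that uses $K_1\otimes I$ with probability $p$ and $I\otimes K_2$ otherwise has speed $\min\{ps_1,(1-p)s_2\}$. It is simple if $K_1$ and $K_2$ are.
\end{lemma}

The main step towards part (ii) is to realize a single curve, $\varphi_{0,1}$.

\begin{prop}
\label{prop:register}
Consider Example~\ref{ex:register} with $n=h^5$ and $\ell=h^4$. If $M=M(h)$ grows fast enough, then as $h\to\infty$,
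\[
\frac n\kappa\,s(q)\longrightarrow q\log(1/q)\qquad\text{uniformly on }[0,1].
\]
\end{prop}

The proof is in Appendix~\ref{app:register}, and its idea is as follows. The map $\Phi_q$ describes two tokens carried by the same messages. They are correlated through the letters that their words share. A shared letter needs about $n/(q\kappa)$ steps to travel to the windows. While there, it triggers on average about $q$ simultaneous moves, each of which writes a new shared letter. Correlation is thus multiplied by $q$ once every $n/(q\kappa)$ steps.

\begin{proof}[Proof of Theorem~\ref{thm:curves}]
(i) By \eqref{eq:dyson}, $\tau(e^{t\cG_q})=\sum_ka_k(t)q^k$ with $a_k(t)\ge0$ and $a_0(t)>0$. By H\"older's inequality, the logarithm of this sum is convex in $y=\log(1/q)$. Lemma~\ref{lem:basic}(b) then shows that $g(e^{-y})=e^ys(e^{-y})$ is concave. The function $s(q)=1-\rho(\Phi_q)$ is continuous, non-negative and vanishes at $0$. So $s\in\cS$ by Lemma~\ref{lem:S}. Each $\varphi_{a,b}$ is concave, hence so is $s$.

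(ii) Let $\mathcal C$ be the uniform closure of the set of positive multiples of speeds of simple protocols. By Proposition~\ref{prop:register}, $\varphi_{0,1}\in\mathcal C$. For $0<\vartheta\le1$, replacing $K$ by $(1-\vartheta)I+\vartheta K$ keeps a protocol simple and turns $s(q)$ into $s(\vartheta q)$. Since
\[
\varphi_{0,1}(\vartheta q)=\vartheta\,\varphi_{\log(1/\vartheta),1}(q),
\]
the set $\mathcal C$ contains all $\varphi_{a,b}$ with $b>0$. Being closed, it contains those with $b=0$ too.

Lemma~\ref{lem:product} with $p=C_1/(C_1+C_2)$ gives a speed proportional to $\min\{C_1s_1,C_2s_2\}$. Therefore $\mathcal C$ is closed under finite minima. Finally, any $f\in\cS$ is continuous, so by compactness of $[0,1]$ it is uniformly approximated by finite minima of functions $\varphi_{a,b}$.
\end{proof}

\begin{remark}
Convexity can fail without the i.i.d.\ assumption. On three nodes, let $K(t)$ alternate between the transpositions $(1\,2)$ and $(2\,3)$. Then $\xi(q)$ is the spectral radius of $A(2)A(1)$ on $\one^\perp$, where this matrix has trace $2-4q+q^2$ and determinant $(1-2q)^2$. Thus $\xi(0)=1$ and $\xi(1/2)=1/4$, but $\xi(1/4)=(17+\sqrt{33})/32>5/8$.
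\end{remark}

\section{Choosing the transmission proportion}
\label{sec:opt}

We measure the quality of a proportion $q$ by the ratio $s(q)/s^*$. Theorem~\ref{thm:curves} determines its worst case.

\begin{theorem}
\label{thm:general}
For every convergent protocol, $s$ has a unique maximizer $q^*$, and
\[
q^*\ge\frac1e,\qquad\frac{s(q)}{s^*}\ge E(q):=\min\Big\{q,\;e\,q\log\frac1q\Big\}\quad\text{for all }q\in(0,1].
\]
Over convergent protocols, the infimum of $q^*$ is $1/e$, and for each $q$ the infimum of $s(q)/s^*$ is $E(q)$. The best guarantee is $e^{-1/e}$, and it is obtained only at $q=e^{-1/e}$.
\end{theorem}

\begin{proof}
If the concave function $s$ had two maximizers, it would equal $s^*>0$ on an interval. There $e^ys(e^{-y})=s^*e^y$ would be strictly convex, contrary to Lemma~\ref{lem:S}. Every $\varphi_{a,b}$ is non-decreasing on $[0,1/e]$, hence so is $s$. This gives $q^*\ge1/e$.

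If $\varphi_{a,b}\ge s$, then $s^*\le a+b/e$, and so
\[
\varphi_{a,b}(q)=a\cdot q+\frac be\cdot eq\log\frac1q\ge E(q)\Big(a+\frac be\Big)\ge E(q)s^*.
\]
Taking the infimum over these majorants gives $s(q)\ge E(q)s^*$.

For sharpness we apply Theorem~\ref{thm:curves}(ii). Along protocols approximating $\varphi_{0,1}$ we have $q^*\to1/e$ and $s(q)/s^*\to eq\log(1/q)$. Along protocols approximating $\varphi_{1,0}$ we have $s(q)/s^*\to q$. Finally, $E(q)=q$ for $q\le e^{-1/e}$, and $E$ decreases strictly after that point.
\end{proof}

In the model of \cite{gk25} the normalized speed is concave in $q$ itself, which improves the constants.

\begin{prop}
\label{prop:hom}
Let Assumption~\ref{ass:hom} hold, and let $0=\gamma_1<\gamma_2\le\dots\le\gamma_N$ be the eigenvalues of $I-P$. Then the numbers $v_j=(\beta-\alpha)\gamma_j^2+2(r^2-\beta c)\gamma_j$ are non-negative, and
\begin{equation}
\label{eq:var}
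g(q)=u\min_{y_2^2+\dots+y_N^2=1}\bigg[\sum_{j>1}\big(2\gamma_j-q\alpha\gamma_j^2\big)y_j^2-\frac qN\Big(\sum_{j>1}\sqrt{v_j}\,y_j\Big)^2\bigg].
\end{equation}
\end{prop}

This is a symmetrized form of the eigenvalue recursion in \cite[Proposition~1]{gk25}. Appendix~\ref{app:hom} gives a direct derivation.

\begin{theorem}
\label{thm:hom}
For every convergent protocol satisfying Assumption~\ref{ass:hom},
\[
q^*\ge\frac12,\qquad\frac{s(q)}{s^*}\ge\min\{q,\;4q(1-q)\}\quad\text{for all }q\in(0,1].
\]
Within this class both bounds are sharp, the second one for each $q$. The best guarantee is $3/4$, and it is obtained only at $q=3/4$.
\end{theorem}

\begin{proof}
By \eqref{eq:var}, $g$ is a minimum of affine functions of $q$, so it is concave. It is also non-negative and non-increasing, by Theorem~\ref{thm:curves}(i) and Lemma~\ref{lem:S}. Its supporting lines at interior points therefore have the form $a+b(1-q)$ with $a,b\ge0$. Thus on $(0,1)$ the speed is the infimum of majorants $aq+bq(1-q)$.

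These majorants are non-decreasing on $[0,1/2]$ and satisfy $s^*\le a+b/4$. The two bounds now follow as in Theorem~\ref{thm:general}. Sharpness is shown by complete graphs and cycles in Proposition~\ref{prop:cases} below.
\end{proof}

One might hope to beat $s^*$ by varying the proportion in time. Under Poisson timing a deterministic schedule cannot do this, on any horizon.

\begin{theorem}
\label{thm:schedule}
Take any protocol, with steps timed by a unit rate Poisson process. Let a step at time $t$ use the proportion $q(t)$, where $q:[0,T]\to[0,1]$ is deterministic and measurable. Then
\[
\max_{x\perp\one,\ \|x\|_2=1}\mE\|\tilde H(T)x\|_2^2\ge e^{-s^*T}.
\]
\end{theorem}

\begin{proof}
The second moment matrix solves $\dot X=q(t)\cG_{q(t)}X$. The solution operator $U$ over $[0,T]$ is positive and depends continuously on $q(\cdot)\in L^1$. We may therefore assume that $q(\cdot)$ is a strictly positive step function. By the Perron--Frobenius theorem recalled in Appendix~\ref{app:basic}, $U(X)=\rho(U)X$ for some PSD $X\in\cX$ of trace one. Such an $X$ is a convex combination of matrices $xx^\top$ with $x\perp\one$ and $\|x\|_2=1$. Hence the maximum in the statement is at least $\rho(U)$.

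Introduce the new time $\sigma=\int_0^tq$ and put $S=\int_0^Tq$. Write $p(\sigma)=q(t)$ and extend $p$ with period $S$. The equation becomes $dX/d\sigma=(\cM+p(\sigma)\cN)X$. Let $U_{\sigma,m}$ be its solution operator over $[\sigma,\sigma+mS]$. It is given by \eqref{eq:dyson} with $t=mS$, the factor $q^k$ being replaced by $\prod_ip(\sigma+t_i)$ under the integral.

Define $\bar q\in(0,1]$ by $\log\bar q=S^{-1}\int_0^S\log p$. By Jensen's inequality and periodicity,
\[
\frac1S\int_0^S\prod_{i=1}^kp(\sigma+t_i)\,d\sigma\ge\bar q^{\,k}.
\]
Since all operators in the series are positive, it follows that
\[
\frac1S\int_0^S\tau(U_{\sigma,m})\,d\sigma\ge\tau\big(e^{mS\cG_{\bar q}}\big).
\]
Each interval $[\sigma,\sigma+mS]$ consists of $[S,mS]$ and two pieces of length at most $S$. So the left side is at most a constant times $\|U^{m-1}\|$. Letting $m\to\infty$ gives $\rho(U)\ge e^{-Sg(\bar q)}$. Jensen's inequality also gives $T=\int_0^Sd\sigma/p(\sigma)\ge S/\bar q$. Therefore $Sg(\bar q)\le Ts(\bar q)\le Ts^*$.
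\end{proof}

\section{Case studies}
\label{sec:cases}

Table~\ref{tab} evaluates the two guarantees. The customary $q=1/2$ can lose half of the attainable speed.

\begin{table}[h]
\small\centering
\begin{tabular}{|l|c|c|c|c|}\hline
$q$ & $1/2$ & $e^{-1/e}$ & $3/4$ & $9/10$\\ \hline
all convergent protocols & 0.500 & \textbf{0.692} & 0.586 & 0.257\\ \hline
under Assumption~\ref{ass:hom} & 0.500 & 0.692 & \textbf{0.750} & 0.360\\ \hline
\end{tabular}
\caption{The infimum of $s(q)/s^*$, rounded down.}
\label{tab}
\end{table}

In the homogeneous model the extreme cases are two familiar networks.

\begin{prop}
\label{prop:cases}
Consider asynchronous gossip with a uniformly chosen directed edge, and let $N\to\infty$.
\begin{enumerate}[(a)]
\item On the complete graph, $q^*\to1/2$ and $s(q)/s^*\to4q(1-q)$ for all $q\in[0,1]$.
\item On the undirected cycle, $s(q)/s^*\to q$ for all $q\in[0,1)$.
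\end{enumerate}
\end{prop}

\begin{proof}
Here $u=1/N$, $\alpha=0$ and $v_j=2\gamma_j$. On the complete graph $\gamma_j=N/(N-1)$ for all $j>1$. Then \eqref{eq:var} gives $\frac N2s(q)=q\big(\frac N{N-1}-q\big)$, which proves (a).

For (b), taking $y_2=1$ in \eqref{eq:var} shows $\frac N2g(q)\le\gamma_2$. Fix $q,\theta\in(0,1)$. By the Cauchy--Schwarz inequality,
\[
\frac qN\Big(\sum_{j>1}\sqrt{\gamma_j}\,y_j\Big)^2\le\bigg(\frac qN\sum_{j>1}\frac{\gamma_j}{\gamma_j-\theta\gamma_2}\bigg)\sum_{j>1}(\gamma_j-\theta\gamma_2)y_j^2 .
\]
On the cycle the $\gamma_j$ are the numbers $1-\cos(2\pi k/N)$. The fractions in the first factor are at most $1/(1-\theta)$, and all but $o(N)$ of them are $1+o(1)$. So this factor tends to $q<1$, and $\frac N2g(q)\ge\theta\gamma_2$ for large $N$. Thus $Ns(q)/(2\gamma_2)$ is at most $q$, and tends to $q$ for $q<1$. In particular $Ns^*/(2\gamma_2)\to1$.
\end{proof}

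The networks that approach $q^*=1/e$ in Proposition~\ref{prop:register} are very large, and their senders are correlated. Such correlation is not needed to get below $1/2$.

\begin{prop}
\label{prop:directed}
There is a strongly connected directed network, with suitable edge probabilities, on which asynchronous gossip has $q^*<0.436$.
\end{prop}

The proof is in Appendix~\ref{app:directed}. The infimum of $q^*$ over convergent asynchronous gossip protocols therefore lies between $1/e$ and $0.436$. We do not know its value.

\appendix
\section*{Appendix}

\section{Second moment tools}
\label{app:basic}

The PSD matrices form a closed, pointed convex cone in $\cX$, with $I-J$ in its interior. By the Perron--Frobenius theorem for cones \cite[Chapter~1]{bp}, the spectral radius of a positive map is an eigenvalue with an eigenvector in the cone.

Equip $\cX$ with the spectral norm. Then $\|X\|\le1$ means $-(I-J)\preceq X\preceq I-J$. For a positive $T$ this gives $\|T\|=\|T(I-J)\|$, and hence
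\begin{equation}
\label{eq:tau}
\|T\|\le\tau(T)\le N\|T\|.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
By independence, $\mE\|H(t)(I-J)\|_F^2=\tau(\Phi_q^t)$. So $\xi(q)=\rho(\Phi_q)$ by \eqref{eq:tau} and Gelfand's formula. The matrices $H(t)$ are stochastic, hence bounded, and $\xi(q)\le1$.

As $\Phi_q$ is positive, $\xi(q)$ is an eigenvalue of maximal real part, with a PSD eigenmatrix. Now (a) follows from \eqref{eq:split}. Part (b) follows from (a) and from \eqref{eq:tau} applied to $e^{t\cG_q}$.

The sum in (c) is the trace of $e^{t(\Phi_q-\Id)}=e^{tq\cG_q}$ applied to $\sum_ix_ix_i^\top$. The latter matrix lies between two positive multiples of $I-J$, so (c) follows from (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
Under Poisson timing, the two kinds of steps form independent Poisson processes. Thus $\tilde H(t)$ has the law of $\tilde H_1(pt)\otimes\tilde H_2((1-p)t)$ with independent factors.

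Let $x$ and $y$ run through bases of the zero-sum vectors of the two networks. The vectors $x\otimes e_j$ and $e_i\otimes y$ span the zero-sum vectors of the product. We have
\[
\|(\tilde H_1\otimes\tilde H_2)(x\otimes e_j)\|_2^2=\|\tilde H_1x\|_2^2\,\|\tilde H_2e_j\|_2^2 .
\]
The last factor lies in $[1/N_2,1]$, because $\tilde H_2e_j$ is a probability vector on the $N_2$ nodes of the second network. The analogous bound holds for $e_i\otimes y$. Lemma~\ref{lem:basic}(c) now gives the stated speed. Each of the four conditions for simplicity passes directly to the product.
\end{proof}

\section{Analysis of the shift register}
\label{app:register}

For the lower bound on $g$, a crude estimate at one very small proportion is enough. Concavity in $\log q$ will then make it asymptotically exact at all fixed proportions.

\begin{lemma}
\label{lem:lower}
In Example~\ref{ex:register}, fix $n$, $\ell$ and $\theta\in(0,1)$, and let $q_0=(1-\theta)^n/(16n)$. Then $g(q_0)\ge\kappa\theta$ for all large $M$.
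\end{lemma}

\begin{proof}
We have $\bar L=\kappa(I-W)$, where $W$ is the transition matrix of the walk that appends a uniform letter not in the current word and drops the first letter. From any two words, this step can be coupled so that the appended letters differ with probability at most $n/(M-n)$. After $n$ steps the two words agree, except with probability at most $\delta=n^2/(M-n)$. Hence
\[
\|W^kx\|_1\le\delta^{\lfloor k/n\rfloor}\|x\|_1\qquad\text{for }x\perp\one.
\]

In this proof $\cX$ carries the entrywise $\ell^1$ norm. The columns of $X\in\cX$ are orthogonal to $\one$, and multiplication from the right by the row-stochastic matrix $e^{-t\bar L^\top}$ does not increase the norm. So
\[
\|e^{t\cM/\kappa}\|\le\sum_{k\ge0}e^{-t}\frac{t^k}{k!}\,\delta^{\lfloor k/n\rfloor}.
\]
Take $M$ so large that $\delta\le(1-\theta)^n/2$. Grouping the terms in blocks of $n$, we get
\[
R:=\int_0^\infty e^{\theta t}\|e^{t\cM/\kappa}\|\,dt\le\sum_{k\ge0}\frac{\delta^{\lfloor k/n\rfloor}}{(1-\theta)^{k+1}}\le\frac{2n}{(1-\theta)^n}.
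\]
A column of $L$ has $\ell^1$ norm $2$ with probability $\kappa$ and vanishes otherwise. Therefore $\|\cN/\kappa\|\le4$. Since $4q_0R\le1/2$, the series \eqref{eq:dyson} gives
\[
\int_0^\infty e^{\theta t}\|e^{t\cG_{q_0}/\kappa}\|\,dt\le\sum_{k\ge0}(4q_0)^kR^{k+1}<\infty .
\]
Thus every eigenvalue of $\cG_{q_0}/\kappa$ has real part below $-\theta$, and Lemma~\ref{lem:basic}(a) applies.
\end{proof}

\begin{lemma}
\label{lem:upper}
In Example~\ref{ex:register}, let $n=h^5$ and $\ell=h^4$ with $h\ge3$. Fix $q\in(0,1)$ and put $\varrho=q(1-2/h)^2$. Then
\[
\limsup_{M\to\infty}\frac{g(q)}\kappa\le\frac{\log(1/\varrho)}{n-\ell}.
\]
\end{lemma}

\begin{proof}
\emph{Reduction to a fixed state space.} Consider two tokens that move independently according to $A$, conditionally on $K$. The map $\Phi_q$, acting on all $N\times N$ matrices, evolves their joint distribution. So $(\Phi_q-\Id)/(q\kappa)$ is the forward generator of a continuous time Markov chain on pairs of words $(\omega,\omega')$. It commutes with relabeling the letters and with exchanging the tokens.

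Up to relabeling, a pair of words is described by its set of \emph{matches},
\[
\mu=\{(k,k')\in[n]^2:\omega_k=\omega'_{k'}\}.
\]
Identifying $\mu$ with its mirror image, we obtain a Markov chain with generator $Q_M$ on a finite set that does not depend on $M$.

Every eigenvalue $\lambda\ne0$ of $Q_M$ is an eigenvalue of $\cG_q/\kappa$ on $\cX$. To see this, spread a corresponding eigenmeasure uniformly over each orbit of pairs. This gives a symmetric, possibly complex eigenmatrix $X$ that is invariant under relabeling. The chain conserves total mass and $\lambda\neq0$, so the entries of $X$ sum to zero. By transitivity all row sums are equal, so $X\one=0$.

\emph{The limit $M\to\infty$.} Let $m=|\mu\cap[\ell]^2|$ be the number of letters common to the two windows. A step in which some token moves and $\mathsf b$ occurs in one of the words has probability $O(M^{-2})=o(\kappa)$. All other moves append a letter that is new to both words. Hence $Q_M$ converges to the generator $Q$ with the following transitions.
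\begin{itemize}
\item At rate $qm/\ell$ both words shift. Each match $(k,k')$ becomes $(k-1,k'-1)$, and a new match $(n,n)$ is born.
\item At rate $\big(m(1-q)+\ell-m\big)/\ell=1-qm/\ell$ only the first word shifts, and each match $(k,k')$ becomes $(k-1,k')$. The second word shifts alone at the same rate.
\end{itemize}
A match is deleted when one of its coordinates reaches $0$.

The empty set is absorbing for $Q$. It is accessible from every state, as single shifts have rate at least $1-q>0$. Let $-\nu<0$ be the Perron eigenvalue of $Q$ restricted to the non-empty states. It is also an eigenvalue of $Q$, so it is a limit of non-zero eigenvalues of $Q_M$. By Lemma~\ref{lem:basic}(a), $\limsup_Mg(q)/\kappa\le\nu$. It remains to bound $\nu$.

\emph{Counting descendants.} Run the limit chain from the single match $(n,n)$. At each birth, choose a parent uniformly among the $m$ matches in $[\ell]^2$. Every match then has children at rate $q/\ell$ while it lies in $[\ell]^2$.

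Each word shifts at total rate $1$ in every state. Therefore, given the past at the birth of a match, the number of shifts of either word during the next $t$ time units is Poisson with mean $t$. The match lies in $[\ell]^2$ at age $t$ exactly when both numbers belong to $[n-\ell,n-1]$. For
\[
t\in\mathcal I=[\,n-\ell+h^3,\;n-h^3\,],
\]
Chebyshev's inequality shows that each number misses this range with probability at most $n/h^6=1/h$.

Call a child \emph{timely} if the age of its parent at the birth is in $\mathcal I$. The length of $\mathcal I$ is $\ell(1-2/h)$. So, given the past at its own birth, the expected number of timely children of any match is at least
\[
\frac q\ell\cdot\ell\Big(1-\frac2h\Big)\cdot\Big(1-\frac2h\Big)=\varrho .
\]
By induction, the expected number of matches reached from the initial one through $k$ timely births is at least $\varrho^k$. All of them are born after time $k(n-\ell)$.

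On the other hand, the total birth rate is at most $1$, and it is zero after absorption. For $0<\nu'<\nu$, the probability of no absorption by time $t$ is $O(e^{-\nu't})$. So the expected number of births after time $k(n-\ell)$ is $O(e^{-\nu'k(n-\ell)})$. Letting $k\to\infty$ gives $\nu'(n-\ell)\le\log(1/\varrho)$. Letting $\nu'\uparrow\nu$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:register}]
Put $\theta=n^{-1/2}$. Choose $M(h)$ so large that Lemma~\ref{lem:lower} applies and that, by Lemma~\ref{lem:upper},
\[
\frac n\kappa\,g(q)\le\frac{\log(1/q)-2\log(1-2/h)}{1-1/h}+\frac1h\qquad\text{for }q=\frac1h,\frac2h,\dots,\frac{h-1}h.
\]
By Theorem~\ref{thm:curves}(i) and Lemma~\ref{lem:S}, $g$ is non-increasing in $q$ and concave in $\log q$. Monotonicity gives $\limsup_h\frac n\kappa g(q)\le\log(1/q)$ for every $q\in(0,1]$.

Concavity together with $g(1)\ge0$ gives, for $q\ge q_0$,
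\[
\frac n\kappa\,g(q)\ge\frac n\kappa\,g(q_0)\,\frac{\log(1/q)}{\log(1/q_0)}\ge\frac{\sqrt n}{\log(16n)-n\log(1-n^{-1/2})}\,\log\frac1q .
\]
As $h\to\infty$, the last fraction tends to $1$ and $q_0\to0$. Hence $\frac n\kappa s(q)\to q\log(1/q)$ pointwise on $[0,1]$. These functions are concave and their limit is continuous on the closed interval, so the convergence is uniform.
\end{proof}

\section{The homogeneous model}
\label{app:hom}

\begin{proof}[Proof of Proposition~\ref{prop:hom}]
Let $\Lambda=I-P$. Write $\Lambda_i$ and $L_i=\sum_{j\ne i}K_{ji}(e_i-e_j)$ for the columns of $\Lambda$ and $L$. Assumption~\ref{ass:hom} gives $\bar L=u\Lambda$ and
\[
\mE[L_iL_k^\top]=u\alpha\Lambda_i\Lambda_k^\top+u\,\delta_{ik}B_i,\qquad
B_i=(\beta-\alpha)\Lambda_i\Lambda_i^\top+(r^2-\beta c)\sum_jp_{ji}(e_i-e_j)(e_i-e_j)^\top .
\]
Here $\beta c$ is read as $0$ if $\beta=0$. The sum $B=\sum_iB_i=(\beta-\alpha)\Lambda^2+2(r^2-\beta c)\Lambda$ has eigenvalues $v_j$.

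Each $B_i$ is PSD. Indeed, choose $k\ne i$ and a permutation matrix $\Pi$ that commutes with $P$ and maps $e_i$ to $e_k$. For any vector $z$, the variables $Z=z^\top L_i$ and $Z'=(\Pi z)^\top L_k$ have equal second moments, and $\mE[ZZ']=u\alpha(z^\top\Lambda_i)^2$. Therefore $u\,z^\top B_iz=\frac12\mE(Z-Z')^2\ge0$. It follows that $v_j\ge0$.

If $X\in\cX$ is a polynomial in $P$, then its diagonal is constant by transitivity. Consequently
\[
\cG_qX=u\Big(-2\Lambda X+q\alpha\Lambda^2X+\frac qN(\Tr X)B\Big),
\]
which is again a polynomial in $P$. This applies to $I-J$. So the eigenvalues of $e^{t\cG_q}(I-J)$ on $\one^\perp$ form the vector $e^{tuV}\one$, where
\[
V=D+\frac qN\,v\one^\top,\qquad D=\mathrm{diag}\big(-2\gamma_j+q\alpha\gamma_j^2\big)_{j>1},\qquad v=(v_j)_{j>1}.
\]
The off-diagonal entries of $V$ are non-negative. Hence $e^{tuV}$ is a non-negative matrix, and $\tau(e^{t\cG_q})$ is the sum of its entries. By Lemma~\ref{lem:basic}(b), $-g(q)/u$ is the largest real part of an eigenvalue of $V$.

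For diagonal $D$, the characteristic polynomial of $D+xy^\top$ depends on $x$ and $y$ only through the products $x_jy_j$. So $V$ has the same spectrum as the symmetric matrix $D+\frac qN\sqrt v\sqrt v^{\,\top}$. The Rayleigh principle gives \eqref{eq:var}.
\end{proof}

\begin{remark}
The numbers $v_j$ correspond to the $b_j$ of \cite[Theorem~1]{gk25}, where $\beta c$ is printed in place of $2\beta c$. The deterministic protocol $K=P$ confirms the factor $2$. It has $u=\alpha=\beta=1$ and $r^2=c$, and for it $B$ must vanish.
\end{remark}

\section{A directed gossip network}
\label{app:directed}

\begin{proof}[Proof of Proposition~\ref{prop:directed}]
The nodes are pairs $(i,z)$ of a position $i\in\{0,\dots,m\}$ and a label $z\in[M]$. For $i\ge1$, node $(i,z)$ sends to $(i-1,z)$ at rate $m$. Node $(0,z)$ sends at total rate $1$, to $(m,z')$ with $z'$ uniform. The edge probabilities are proportional to these rates. We drop their common normalizing factor from $\cG_q$, $g$ and $s$, which does not change $q^*$. Fix $q\in(0,1)$.

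\emph{The limit $M\to\infty$.} We may average the PSD eigenmatrix of Lemma~\ref{lem:basic}(a) over all permutations of the labels. So it is enough to study $\cG_q$ on matrices invariant under these permutations. Such an $X$ is described by the two symmetric matrices
\[
Y_{ii'}=\sum_zX_{(i,z),(i',z)},\qquad Z_{ii'}=\sum_{z,z'}X_{(i,z),(i',z')},
\]
and $X\in\cX$ means $Z\one=0$. Let $L_0$ be the Laplacian of the cyclic walk performed by the position of one token. In asynchronous gossip $\cN X$ depends only on the diagonal of $X$. Hence, under $\dot X=\cG_qX$, the derivative $\dot Z$ equals $-L_0Z-ZL_0^\top$ plus a linear function of $Y$ that does not depend on $M$.

Two tokens with different labels acquire equal labels at rate $O(1/M)$. In the limit, $Y$ therefore evolves on its own. It follows the positions of two tokens with a common label, killed when their labels become different. The limiting operator is block triangular, so
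\[
\lim_{M\to\infty}g(q)=\min\{2\Gamma_m,\ \nu_m(q)\}.
\]
Here $\Gamma_m$ is the smallest real part of a non-zero eigenvalue of $L_0$, and $-\nu_m(q)$ is the Perron eigenvalue of the killed chain.

\emph{The bound $\Gamma_m\ge1/2$.} The eigenvalues $\zeta$ of $-L_0$ solve $(1+\zeta)(1+\zeta/m)^m=1$. Suppose $\operatorname{Re}\zeta\ge-1/2$. Then $|1+\zeta/m|^m\ge1/2$, so $|\operatorname{Im}\zeta|\le2$. If $\operatorname{Im}\zeta>0$, the arguments of the $m+1$ factors have a sum in $(0,\pi/2+4]$, which contains no multiple of $2\pi$. The case $\operatorname{Im}\zeta<0$ is symmetric. So $\zeta$ is real, and then $\zeta=0$ by monotonicity.

\emph{The killed chain.} This chain is irreducible. It leaves the state $(0,0)$ at total rate $2-q$. It jumps to $(m,m)$ at rate $q$ and is killed otherwise. From $(m,m)$ the tokens reach position $0$ after times $T_1$ and $T_2$. These are dependent, but each is a sum of $m$ independent exponential variables of rate $m$. Given $T_1,T_2$, the first token to arrive waits for the second with probability $e^{-|T_1-T_2|}$.

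The number $\nu=\nu_m(q)\in(0,2-q)$ is characterized by $\mE[e^{\nu R};R<\infty]=1$, where $R$ is the return time to $(0,0)$. That is,
\[
\frac q{2-q-\nu}\;\mE\,e^{\nu\max(T_1,T_2)-|T_1-T_2|}=1 .
\]
As $m\to\infty$, both $T_i$ tend to $1$ in probability, with bounded exponential moments of any fixed order. So the expectation tends to $e^\nu$, uniformly for $\nu\in[0,2]$. Hence $\nu_m(q)$ tends to the unique solution $\nu(q)\in(0,2)$ of
\[
q=\frac{2-\nu}{1+e^\nu},
\]
which is decreasing in $q$.

\emph{Conclusion.} As a function of $\nu$, the product $q\nu=\nu(2-\nu)/(1+e^\nu)$ has logarithmic derivative
\[
\frac1{\log2}-\frac1{2-\log2}-\frac23>0.01
\]
at $\nu=\log2$. This point corresponds to $q_1=(2-\log2)/3<0.436$. So there is $q_2<q_1$ with $\nu(q_1)<\nu(q_2)<1$ and $q_2\nu(q_2)>q_1\nu(q_1)$. Since $2\Gamma_m\ge1$, choosing first $m$ and then $M$ large gives $s(q_2)>s(q_1)$. The speed is concave by Theorem~\ref{thm:curves}(i), so $q^*<q_1$.
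\end{proof}

\end{document}
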